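# Typical Evidence in Sparse Bayesian Networks: Two-Layer Grids Simulate Every Model Generated by Small Formulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Lazy inference in multiply sectioned Bayesian networks is efficient when the runtime clusters are small. We ask whether weaker, local forms of sparseness help when the evidence is typical, that is, drawn from the network itself. We prove that locally sparse networks are then as hard as a broad class of dense ones. Take any model whose variables are computed from fair coins by Boolean formulas of polynomial size. We compile it in polynomial time into a planar two-layer network with domains of constant size and deterministic observations. Each hidden variable has two children, and each observed variable has at most four parents. Posteriors are preserved exactly, and the average error of any inference method at most doubles. Any two-layer structure whose treewidth exceeds a polynomial in the formula size can replace the planar one. As a consequence, every one-way function computable by polynomial-size formulas yields one in which each input bit affects, and each output bit depends on, a constant number of bits. The earlier constructions known to us rest on specific conjectures, such as the hardness of decoding.

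## I. INTRODUCTION

Multiply sectioned Bayesian networks (MSBNs) [17] let several agents share a Bayesian network (BN). Xiang, Jensen and Chen [16] carried lazy propagation [13] over to MSBNs and showed that it is efficient in sparse domains. Their bounds leave a wide gap. The best case depends on the largest family, and the worst case is exponential in the largest runtime cluster. Many networks fall in between. They have small families, few children per variable and a planar layout, and yet their clusters are large. Does this local kind of sparseness make inference easier?

Worst-case results [6], [8], [9] do not settle the question for a working agent. They either let an adversary choose the evidence or demand very small probabilities accurately. An agent with a correct model sees evidence drawn from that model, and it is often content with a small additive error. We call such evidence *typical*. The usual way to make a network sparse is to copy a variable and observe that the copies agree. This does not preserve typical evidence, because independent copies almost never all agree.

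Inference on typical evidence is closely related to inverting a function on a random input [11], and the closest earlier work is in cryptography. Applebaum, Ishai and Kushilevitz [2] gave a general method that bounds the number of inputs read by each output. In our terms, it bounds the number of *parents*. They later bounded the number of *children* as well [3], and obtained a layout local in the plane [4]. Those two results assume that particular decoding problems are hard, and [3] shows that randomized encodings, the tool of [2], cannot bound the number of children in general. Goldreich's candidate [10] is also sparse, and its hardness is a conjecture of its own. We know of no earlier general reduction to networks with both bounds.

We give such a reduction and prove three results.

1) Every model generated by formulas of size $s$ is simulated by a two-layer grid network of size polynomial in $s$. Posteriors are preserved exactly, and typical evidence stays typical. Any two-layer structure with a large enough grid minor will also do (Theorem 2). No hardness assumption is used.
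2) One-way functions computed by grid networks exist if and only if one-way functions computed by polynomial-size formulas exist (Theorem 3).
3) Suppose some function with polynomial-size formulas is subexponentially hard to invert. Then, for two-layer structures with bounded families and a large enough constant domain size, posterior sampling on typical evidence takes quasi-polynomial time exactly when the treewidth is polylogarithmic (Theorem 4).

Three ingredients are borrowed. The first is the garbled gate with permuted keys, due to Yao [19] and to Beaver, Micali and Rogaway [5]. The second is the local encoding of a linear map [3], [4]. The third is due to Agrawal et al. [1]: when shares of two secrets are released at random, chance alone usually gives one secret enough shares and the other too few. In [1], a single sender knows both secrets and prepares every share. A sparse network has no such sender. Our main step is to run the sharing on two parallel copies of a sparse linear network, so that the evidence separates the copies without saying which is which.

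Standard BN notions, such as moral graphs, junction trees and treewidth, are used without definition. Section II reviews lazy inference and introduces grid networks. Section III defines typical error and simulation. Section IV removes variables with many children. Section V embeds the result in a given structure. Section VI derives the consequences, and Section VII concludes.

## II. OVERVIEW OF LAZY INFERENCE AND GRID NETWORKS

In an MSBN, each agent holds a subnet, and the agents are arranged in a tree. Adjacent agents share a set of variables, called a d-sepset. A lazy message is a set of potentials over the d-sepset, left unmultiplied. Their product is the marginal of the tables and evidence on the sender's side. The receiver combines them with its own tables in a junction tree [16].

*Definition 1:* A DAG is **two-layer** if its variables are divided into hidden and observed ones, and every arc goes from a hidden variable to an observed one. Its **skeleton** is the underlying undirected graph. A BN on such a DAG is **plain** if each hidden variable is a uniform bit string and each observed variable is a bit string determined by its parents.

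*Definition 2:* A **grid network** of side $L$ is a plain network with an observed variable at each vertex of the $L\times L$ grid and a hidden variable on each edge. The children of an edge are its two ends.

A grid network gives a very simple MSBN. Color the vertices as on a chessboard. Give the black variables to one agent and the white variables to another, and let the hidden variables form the d-sepset. Each subnet is then a disjoint union of families. Each lazy message consists of potentials over at most four variables, and for bounded domains it is computed in linear time. All the difficulty lies in absorbing the message.

## III. OVERVIEW OF TYPICAL EVIDENCE AND RANDOMIZED ENCODING

We write $\oplus$ for bitwise addition modulo 2. Formulas use AND and OR gates of fan-in two, and NOT gates.

*Definition 3:* A **model** is a joint distribution $P(X,Y)$ of unobserved bits $X=(X_1,\dots,X_n)$ and observed bits $Y$. It is **generated by formulas of size** $s$ if each of these bits is given as a Boolean formula in a common string $U$ of fair coins, and the formulas have total size $s$.

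For example, take a binary BN with bounded families and logarithmic depth, whose table entries are written as finite binary fractions. A variable is sampled by comparing coins with the table entry that its parents select. Unfolding this rule multiplies the formula size by a constant per layer, so $s$ is polynomial in the size of the BN. The same holds for noisy-OR networks of constant depth with any number of parents. Neither example restricts the treewidth, the number of children, or the choice of observed variables.

*Definition 4:* The **error** of a sampler on given evidence is the total variation distance between its output and the joint posterior. The error of a belief updating method is the largest such distance over the marginals it reports. The **typical error** is the expected error when the evidence is drawn from the model.

*Definition 5:* A plain network $Q$ **simulates** $P$ with failure probability $\delta$ if there are

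- a set $\mathcal G$ of evidence values with $Q(\mathcal G)\ge1-\delta$,
- designated bits $Z=(Z_1,\dots,Z_n)$ of its hidden variables, and
- a randomized **translation**, which maps each $y$ with $P(y)>0$ to evidence $e$ and a string $b\in\{0,1\}^n$,

such that the following hold.

(S1) For every such $y$ and every possible output $(e,b)$, we have $Q(e)>0$, and the distribution of $Z\oplus b$ under $Q(\cdot\mid e)$ is $P(X\mid y)$.

(S2) If $y$ is drawn from $P$, then $e$ has distribution $Q(\cdot\mid\mathcal G)$.

Condition (S1) is exactness, and it holds for all evidence. Condition (S2) is a form of Levin's domination condition [12]. Proposition 1 shows that together they transfer inference methods.

*Proposition 1:* Let $Q$ simulate $P$ with failure probability $\delta$. A sampler or belief updating method for $Q$ with typical error $\varepsilon$ gives one for $P$ with typical error at most $\varepsilon/(1-\delta)$. It uses one translation and one call.

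Proof: Translate $y$, run the method on $e$, and read off $Z\oplus b$ or its marginals. By (S1), the error is at most the error of the method on $e$. By (S2), each $e$ occurs with probability at most $Q(e)/(1-\delta)$. □

A function is **4-local** if each output bit depends on at most four input bits. We use the following perfect randomized encoding.

*Proposition 2—from [2]:* Given formulas for the output bits of a function $F$, one can construct in polynomial time a 4-local function $g(w,V)$, a polynomial-time decoder Dec, and a randomized polynomial-time procedure Sim, such that:

1) $\mathrm{Dec}(g(w,V))=F(w)$ for all $w$ and $V$.
2) For every $w$ and uniform $V$, the strings $g(w,V)$ and $\mathrm{Sim}(F(w))$ have the same distribution.

An input bit of $g$ may still affect polynomially many outputs. The next section removes this obstacle.

## IV. REMOVING VARIABLES WITH MANY CHILDREN

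Fix $0<\delta\le1/2$ and a 4-local function $g:\{0,1\}^N\to\{0,1\}^m$. Repeating arguments where necessary, write

$$g_j(x)=\phi_j(x_{i(j,1)},\dots,x_{i(j,4)}).$$

Let $m_i\le4m$ be the number of pairs $(j,p)$ with $i(j,p)=i$. The input $x$ is uniform and $z=g(x)$ is observed, so the posterior of $x$ is uniform on $g^{-1}(z)$.

### A. Why Copying Fails

Consider an output $z_1=x_1x_2\oplus x_3$ whose arguments are also needed elsewhere. Suppose we give it private hidden copies of the arguments and observe the differences between neighboring copies. On typical evidence, its copy of $x_i$ equals $x_i\oplus d_i$ for a known random bit $d_i$. If $d=(1,0,0)$, the observation discloses $z_1\oplus x_2$ in place of $z_1$. We have obtained a different inference problem.

We therefore do not store $x_i$ in any single variable. Each hidden variable carries two keys, in an order set by a hidden orientation bit. The evidence shows how the orders of neighboring variables line up. This sorts the keys into two *sheets*, one meaning 0 and the other meaning 1, without showing which is which.

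Many *voters* then each disclose one key from a random sheet. Slightly more than half of the votes unlock a sheet. Slightly fewer than half say nothing about its keys at the outputs. The meaning of the sheet that happens to win plays the role of $x_i$.

### B. The Diagram

We describe the network by a graph, called the *diagram*. Its edges, called *wires*, are the hidden variables. Its nodes are the observed variables, and the parents of a node are its incident wires. Put

$$\lambda=\lceil\log_2(4N/\delta)\rceil,\qquad R=\lceil 4N(4m+\lambda)/\delta\rceil^2 .$$

*Algorithm 1—BuildDiagram:* Create a *gate* node for each output $j$. For each input $i$, create *array* $i$ as follows.

(1) Create $R$ rows and $2R+m_i$ columns of *cells*. Join consecutive cells of each row and of each column by wires.

(2) Join the first cell of each row to a new *anchor* node on its left.

(3) Join the bottom cell of each of the first $2R$ columns to a new *voter* node.

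(4) Assign the other columns, called *ports*, to the pairs $(j,p)$ with $i(j,p)=i$. Join the bottom cell of port $(j,p)$ to gate $j$, as the $p$th wire of that gate.

```
anchor --- cell --- cell --- cell --- cell --- cell
            |        |        |        |        |
anchor --- cell --- cell --- cell --- cell --- cell
            |        |        |        |        |
          voter    voter    voter    voter     gate
```

Fig. 1. An array with $R=2$ and one port.

Every node has at most four wires. We also allow any wire to be subdivided by any number of *relay* nodes. Each segment is then a wire in its own right. All results of this section hold for every such subdivision.

We regard wires as running rightward or downward. Every wire belongs to exactly one array.

### C. Table Assignment

A *key* is a string of 16 bits, indexed by $u\in\{0,1\}^4$. Each wire $\omega$ carries 34 independent fair bits:

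- an orientation $r_\omega$,
- a coin $\mu_\omega$,
- two keys $k_\omega[0]$ and $k_\omega[1]$.

The value of a node, called its *report*, is defined as follows.

1) An **anchor** reports a constant.

2) A **relay** with incoming wire $\alpha$ and outgoing wire $\beta$ reports $r_\alpha\oplus r_\beta$. For $v=0,1$, it also reports
$$k_\beta[v\oplus r_\alpha\oplus r_\beta]\oplus k_\alpha[v].$$

3) A **cell** has a left wire $\alpha$ and a lower wire $\zeta$. It may also have a right wire $\beta$ and an upper wire $\gamma$. It reports $\mu_\alpha$, and it reports $r_\alpha\oplus r_\omega$ for each of its other wires $\omega$. For $v=0,1$, writing $\kappa_\omega=k_\omega[v\oplus r_\alpha\oplus r_\omega]$, it also reports the sums
$$\kappa_\beta\oplus\kappa_\alpha\qquad\text{and}\qquad\kappa_\zeta\oplus\kappa_\gamma\oplus\mu_\alpha\kappa_\alpha .$$
The first sum is omitted if $\beta$ is absent. The term $\kappa_\gamma$ is omitted if $\gamma$ is absent.

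4) A **voter** with wire $\omega$ reports $k_\omega[0]$.

5) **Gate** $j$, with wires $\omega_1,\dots,\omega_4$, reports for each $u\in\{0,1\}^4$ the bit
$$T_j(u)=\phi_j(u_1\oplus r_{\omega_1},\dots,u_4\oplus r_{\omega_4})\ \oplus\ \bigoplus_{p=1}^4k_{\omega_p}[u_p](u).\tag{1}$$
Here $k(u)$ denotes bit $u$ of the key $k$.

This defines a plain network $Q$. A relay reports 33 bits, and no node reports more than 68.

### D. Sheets and Votes

Let $\rho_i$ be the orientation of the wire at the first anchor of array $i$. For each wire $\omega$ of that array, put

$$t_\omega=r_\omega\oplus\rho_i,\qquad K_\omega^\tau=k_\omega[\tau\oplus t_\omega]\quad(\tau=0,1).$$

The keys $K^\tau_\omega$ form **sheet** $\tau$ of the array. Let $M_{a,c}$ be the coin reported by the cell in row $a$ and column $c$. Let $M_c\in\{0,1\}^R$ be the vector of the coins reported in column $c$.

The **frame** $\theta$ consists of all the bits $t_\omega$ and $M_{a,c}$, in all arrays. The evidence determines the frame, because the wires of an array are connected through cells and relays, and these report differences of orientations.

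Apart from coins that no node reads, the passage from the hidden bits to $(\rho,\theta,K)$ is a bijection. Hence $\rho$, $\theta$ and the sheet keys $K$ are independent and uniform. The bit $t_\omega$ of each reference wire is of course 0.

In a cell or relay, the sums with index $v$ use only keys of sheet $v\oplus t_\alpha$, since

$$k_\omega[v\oplus r_\alpha\oplus r_\omega]=K_\omega^{\,v\oplus t_\alpha}.$$

A voter on wire $\omega$ reports $K_\omega^{t_\omega}$, and we say that its column **votes** for sheet $t_\omega$. Thus all reports except those of gates are functions of $\theta$ and $K$. They do not involve $\rho$.

Fix a frame, an array and a sheet. Let the *seed* $S_a$ be the key of that sheet on the wire at the anchor of row $a$. Let $D$ be the list of sums that cells and relays report for that sheet. Proposition 3 shows that each column delivers a linear combination of the seeds.

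*Proposition 3:* The map from the keys of the sheet to $(S,D)$ is a bijection. The key on the last wire of column $c$ equals

$$\bigoplus_{a=1}^R M_{a,c}S_a\ \oplus\ \Lambda_c(D),\tag{2}$$

where the linear map $\Lambda_c$ depends only on the frame.

Proof: Every wire that does not leave an anchor leaves exactly one cell or relay. The sums in $D$ correspond one-to-one to these wires. The sum for a wire is its key plus a known combination of the keys entering the same node. The keys can therefore be recovered from any $(S,D)$, uniquely, by working rightward and downward.

Along row $a$, each key is $S_a$ plus entries of $D$. Along column $c$, the cell in row $a$ adds $M_{a,c}$ times its left key, together with an entry of $D$. A relay adds only an entry of $D$. This gives (2). □

*Definition 6:* The **winner** $\sigma_i$ of array $i$ is the sheet with more votes, or sheet 0 in a tie. The other sheet is the **loser**. A frame is **good** if, in every array and over the field of two elements:

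1) the vectors $M_c$ of the columns voting for the winner span $\{0,1\}^R$;
2) the vectors $M_c$ of the columns voting for the loser, together with those of the ports, are linearly independent.

Let $\mathcal G$ be the set of evidence values whose frame is good. Proposition 4 shows that most evidence lies in $\mathcal G$.

*Proposition 4:* $Q(\mathcal G)\ge1-\delta$.

Proof: Fix array $i$. Its $2R$ votes are independent fair bits. Its vectors $M_c$ are uniform, independent of each other, and independent of the votes.

Each value of the number of votes for sheet 0 has probability at most $\binom{2R}{R}4^{-R}\le R^{-1/2}$. The probability that this number differs from $R$ by less than $m_i+\lambda$ is therefore at most

$$2(4m+\lambda)R^{-1/2}\le\delta/(2N).$$

Otherwise, the winner has at least $R+\lambda$ columns. They fail to span only if some nonzero vector is orthogonal to all of them. This has probability at most $2^R2^{-R-\lambda}=2^{-\lambda}$.

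In the same case, the loser's columns and the ports number at most $R-\lambda$. They are dependent only if some nonempty subset sums to zero. This has probability at most $2^{R-\lambda}2^{-R}=2^{-\lambda}$.

Since $2\cdot2^{-\lambda}\le\delta/(2N)$, the array fails with probability at most $\delta/N$. A union bound over the $N$ arrays completes the proof. □

### E. Translating Evidence

Define the **simulated input** by

$$x=\rho\oplus\sigma .$$

The winners $\sigma$ depend only on $\theta$, and $\rho$ is uniform and independent of $(\theta,K)$. Hence $x$ is uniform and independent of $(\theta,K)$.

For gate $j$, define its **open index** $u^*\in\{0,1\}^4$ by $u^*_p=\sigma_{i(j,p)}\oplus t_{\omega_p}$. It depends only on the frame. We have $u^*_p\oplus r_{\omega_p}=x_{i(j,p)}$, so (1) gives

$$T_j(u^*)=g_j(x)\oplus\bigoplus_{p=1}^4k_{\omega_p}[u^*_p](u^*).\tag{3}$$

The key $k_{\omega_p}[u^*_p]$ lies on the winning sheet. The other key of that wire lies on the losing sheet.

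Algorithm 2 produces evidence from $z=g(x)$ without knowing $x$.

*Algorithm 2—LiftEvidence:* Given $z$ in the image of $g$, do the following.

(1) Draw all hidden bits uniformly. Repeat until the frame is good.

(2) Compute the reports of all anchors, relays, cells and voters.

(3) For each gate $j$, compute $T_j(u^*)$ by (3), with $z_j$ in place of $g_j(x)$. For each $u\ne u^*$, let $T_j(u)$ be a fresh fair bit.

(4) Return the resulting evidence $e$ and the winners $\sigma$.

### F. Soundness

Proposition 5 shows that evidence with a good frame discloses $g(x)$ and nothing else about $x$.

*Proposition 5:* Condition $Q$ on a good frame $\theta$ and on a value $x$ of the simulated input.

1) The value $g(x)$ can be computed from the evidence alone.
2) The evidence has the same distribution as the evidence returned by LiftEvidence on $g(x)$, given that step (1) selects $\theta$.

Proof: For the first claim, read the frame from the evidence and consider the winning sheet of an array. Its list $D$ is reported. By (2), each vote for it gives $\bigoplus_aM_{a,c}S_a$ for the voting column $c$. These columns span, so the seeds are determined. Then (2) gives the winning keys at all gates, and (3) gives each $g_j(x)$.

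For the second claim, note that the sheet keys are uniform in both experiments. The reports of all nodes other than gates are the same functions of these keys in both experiments, and so are the bits $T_j(u^*)$. It remains to show that, under $Q$ and given those reports and bits, the bits $T_j(u)$ with $u\ne u^*$ are independent and fair.

Condition further on all winning keys and on the lists $D$ of all losing sheets. By Proposition 3, the losing seeds are still independent and uniform. In each array, consider the columns that vote for the loser, together with the ports. Their vectors $M_c$ are linearly independent. By (2), the losing keys on their last wires are therefore independent and uniform.

Now condition also on the keys reported by the voters for the losers. All reports of nodes other than gates, and all bits $T_j(u^*)$, are now fixed. The losing keys at the gates remain independent and uniform.

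Take a gate $j$ and an index $u\ne u^*$, and choose $p$ with $u_p\ne u^*_p$. In (1), the summand $k_{\omega_p}[u_p](u)$ is a bit of a losing key. It occurs in no other gate, because each port serves one gate wire. It occurs in no other bit of gate $j$, because its position in the key is $u$. Each remaining bit $T_j(u)$ thus contains its own independent fair summand. □

Theorem 1 establishes that the construction is exact.

*Theorem 1:* The network $Q$ and LiftEvidence satisfy the following.

1) If $z=g(x)$ for uniform $x$, the returned evidence has distribution $Q(\cdot\mid\mathcal G)$.
2) For every $z$ in the image of $g$ and every possible output $(e,\sigma)$, we have $Q(e)>0$. Under $Q(\cdot\mid e)$, the string $\rho\oplus\sigma$ is uniform on $g^{-1}(z)$.

Proof: Under $Q(\cdot\mid\mathcal G)$, the frame is uniform among good frames, and the simulated input is uniform and independent of it. Step (1) of LiftEvidence selects the frame with the same distribution. Proposition 5(2) now gives the first claim.

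For the second, let $\theta$ be the frame of $e$. Let $\pi>0$ be the probability that LiftEvidence returns $e$ on input $z$, given that it selects $\theta$. By Proposition 5(2),

$$Q(e\mid x)=Q(\theta)\,\pi\qquad\text{for every }x\in g^{-1}(z).$$

In particular, $Q(e)>0$, and the computation in Proposition 5(1) returns $z$ on $e$. It follows that $Q(e\mid x)=0$ whenever $g(x)\ne z$. The prior of $x=\rho\oplus\sigma$ is uniform, so Bayes' rule completes the proof. □

## V. EMBEDDING IN A GIVEN STRUCTURE

### A. Routing the Wires

Let $\nu$ be the number of nodes created by BuildDiagram. There are at most $2\nu$ wires. Put $L=2\nu$.

Let $G$ be a two-layer DAG whose skeleton has an $L\times L$ grid minor. This means that the skeleton has disjoint connected vertex sets $B_{a,c}$, for $1\le a,c\le L$, with an edge between any two sets at adjacent grid positions.

*Algorithm 3—EmbedDiagram:* Number the nodes and the wires of the diagram, and do the following.

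(1) For node $a$, choose an edge between $B_{a,1}$ and $B_{a,2}$. Place the node at the observed end of that edge.

(2) For wire $c$, joining nodes $a$ and $a'$, choose a simple path between the places of these nodes. Use only sets in rows $a$ and $a'$ and in column $c$. Their union is connected.

(3) The path alternates between observed and hidden variables. Subdivide the wire, placing a relay at each interior observed variable and a segment at each hidden variable.

(4) Let each variable of $G$ be the tuple of everything placed on it. An unused hidden variable is a fair bit, and an unused observed variable is constant.

Every node reads only wires placed on its parents in $G$. The result is therefore a plain network on $G$. Apart from unused variables, it is the network of a subdivided diagram with its variables grouped into tuples. Theorem 1 applies to it unchanged.

A vertex in $B_{a,c}$ lies on at most five paths: those of the wires at node $a$, and that of wire $c$. A hidden variable thus has at most $5\cdot34=170$ bits. An observed variable has at most $68+5\cdot33=233$ bits and reads at most ten wires.

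### B. The Simulation Theorem

*Theorem 2:* Let $P$ be generated by formulas of size $s$, and let $0<\delta\le1/2$. There is an $L$, polynomial in $s$ and $1/\delta$, with the following property. Every two-layer DAG $G$ whose skeleton has an $L\times L$ grid minor carries a plain network that simulates $P$ with failure probability $\delta$. Each variable has at most 256 bits.

Given the minor, the network is constructed in time polynomial in $s$, $1/\delta$ and the size of $G$, with each table written as a function of the wires it reads. The translation runs in expected polynomial time. In particular, $P$ is simulated by a grid network of side $L$.

Proof: Let $W$ be a string of $n$ new fair coins, and define

$$F(U,W)=\big(Y(U),\ X(U)\oplus W\big).$$

Let $g(U,W,V)$ be the 4-local encoding of $F$ from Proposition 2. Apply BuildDiagram and EmbedDiagram to $g$. Let $Z$ consist of the bits $\rho_i$ for the coordinates $i$ of $W$.

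To translate $y$, draw a uniform $b'\in\{0,1\}^n$ and put $z=\mathrm{Sim}(y,b')$. Since $P(y)>0$, the pair $(y,b')$ is in the image of $F$. Hence $z$ is in the image of $g$, and $\mathrm{Dec}(z)=(y,b')$. Run LiftEvidence on $z$ to obtain $(e,\sigma)$. Return $e$ and $b=b'\oplus\sigma_W$, where $\sigma_W$ is the restriction of $\sigma$ to the coordinates of $W$.

If $y$ is drawn from $P$, then $(y,b')$ is distributed as $F(U,W)$. So $z$ is distributed as $g$ of a uniform input, and Theorem 1(1) gives (S2).

For (S1), Theorem 1(2) says that, given $e$, the simulated input $(U,W,V)=\rho\oplus\sigma$ is uniform on $g^{-1}(z)$. By Proposition 2, the number of $V$ with $g(U,W,V)=z$ is the same for all $(U,W)\in F^{-1}(y,b')$, and is zero for all other pairs. So $(U,W)$ is uniform on $F^{-1}(y,b')$. That is, $U$ is uniform subject to $Y(U)=y$, and $W=X(U)\oplus b'$. Therefore

$$Z\oplus b=W\oplus b'=X(U)$$

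has distribution $P(X\mid y)$.

The skeleton of a grid network is a subdivision of the grid, so it has the required minor. The size and time bounds are verified in Section V-C. □

With $\delta=1/2$, Proposition 1 shows that the typical error at most doubles. The last step of lazy inference in the two-agent MSBNs of Section II is thus, up to a polynomial overhead, as hard on typical evidence as inference in any model generated by small formulas.

The hexagonal lattice also has large grid minors. Using it, each hidden variable has two children and each observed variable has at most three parents. Neither number can be lowered while the other is kept. One child leaves disjoint families, and two parents leave a skeleton of paths and cycles. Junction trees handle both cases in linear time for bounded domains.

Corollary 1 gives a version with binary variables.

*Corollary 1:* Every model generated by formulas of size $s$ is simulated, with failure probability $\delta$, by a binary plain network of size polynomial in $s$ and $1/\delta$. Each observed variable has at most 9 parents, and each hidden variable has at most 136 children.

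Proof: Make each bit in Theorem 2 a separate variable. A bit of the second sum of a cell depends on one coin, three orientations and five key bits. Every other reported bit depends on at most eight bits. A hidden bit affects only the two nodes at the ends of its wire, and each of these reports at most 68 bits. □

### C. Complexity Analysis

The relevant parameters are these:

- $N$ and $m$, the input and output lengths of $g$. Both are polynomial in $s$.
- $R$, the number of rows of an array. It is polynomial in $N$, $m$ and $1/\delta$.
- $\nu$, the number of nodes before subdivision.

Since $m_i\le R$, an array has at most $3R^2$ cells, $R$ anchors and $2R$ voters. Hence $\nu\le6NR^2+m$, and $L=2\nu$ is polynomial. EmbedDiagram makes one path search per wire.

Testing a frame takes two rank computations per array. By Proposition 4, LiftEvidence tests at most two frames on average. If it is stopped after $h$ trials, it fails with probability at most $2^{-h}$.

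## VI. CONSEQUENCES AND COMPARISON

### A. One-Way Functions

A plain network defines a map from hidden values to evidence. In this subsection, families are indexed by $n$ and constructed in time polynomial in $n$. Algorithms are randomized and run in polynomial time. A family of functions is **one-way** if every algorithm, given the image of a uniform input, finds a preimage with probability $n^{-\omega(1)}$.

We use two known facts.

(F1) Suppose there is a polynomial $p$ such that every algorithm fails to invert a family with probability at least $1/p(n)$ for all large $n$. Then $n\,p(n)$ independent copies of the function form a one-way family [18].

(F2) Suppose there is a polynomial $p$ such that every sampler of uniform preimages has typical error at least $1/p(n)$ for all large $n$. Then a one-way family exists [11]. If the given family has polynomial-size formulas, the one-way family can be taken to have them as well [2].

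*Theorem 3:* The following are equivalent.

(a) Some one-way family has polynomial-size formulas.

(b) Some family of grid networks, with at most 256 bits per variable, defines a one-way family in which each output bit depends on at most 9 input bits and each input bit affects at most 136 output bits.

(c) There are a family of grid networks with bounded domains and a polynomial $p$ such that every posterior sampler has typical error at least $1/p(n)$ for all large $n$.

Proof: Assume (a). Let $X$ be the input of the one-way function and $Y$ its output. Apply Theorem 2 on a grid, with $\delta=1/2$.

Suppose an algorithm finds hidden values consistent with typical evidence with probability $q$. By (S2), it succeeds on translated evidence with probability at least $q-1/2$. Consistent hidden values have positive posterior probability, because the prior is uniform. By (S1), their string $Z\oplus b$ is then a preimage of $y$. Stopping LiftEvidence after $n$ trials, we obtain $q\le1/2+n^{-\omega(1)}$.

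By (F1), $3n$ independent copies are one-way. They fit side by side in a larger grid. The bounds 9 and 136 follow as in Corollary 1. This proves (b).

A sampler with typical error $\varepsilon$ finds a preimage with probability at least $1-\varepsilon$. Hence (b) implies (c).

Each output bit of a grid network with bounded domains has a formula of constant size. By (F2), (c) implies (a). □

A grid network is one step of a planar cellular automaton whose rule may depend on the position. For one-way functions, Theorem 3 therefore replaces the decoding assumptions of [3], [4] by an assumption that is also necessary. For example, a one-way function based on integer multiplication suffices, since multiplication has polynomial-size formulas. The constructions in [3] achieve much smaller locality constants, and they also give primitives that we do not treat.

### B. Comparison with Junction Tree Inference

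We use the following theorem of Chekuri and Chuzhoy [7]. There are constants $c_1,c_2$ such that every graph of treewidth at least $c_1L^{c_2}$ has an $L\times L$ grid minor. Thus Theorem 2 applies to every two-layer structure whose skeleton has treewidth above a polynomial in $s$ and $1/\delta$.

*Assumption A:* There are $\eta>0$ and a family of functions on $n$ bits, with polynomial-size formulas, such that for all large $n$ no circuit of size $2^{n^\eta}$ inverts the function with probability $1/4$ or more.

This asks for much less than exponential hardness. It is compatible with running times of the form $2^{n/(\log n)^{O(1)}}$, such as those recently obtained for several NP-hard problems [15].

*Theorem 4:* Suppose Assumption A holds. Let $\mathcal C$ be a class of two-layer DAGs with at most $f$ parents per variable, for a fixed $f$. Consider BNs on these DAGs with rational tables and domains of size at most a fixed $d\ge2^{256}$. They admit a quasi-polynomial-time posterior sampler with typical error at most $1/4$ if and only if the moral graphs of the DAGs $G\in\mathcal C$ have treewidth $(\log|G|)^{O(1)}$.

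Proof: Let $w$ be the treewidth of the moral graph. A tree decomposition of width $O(w)$ can be found in time $2^{O(w)}|G|^{O(1)}$ [14]. Propagating in it and sampling cluster by cluster takes $d^{O(w)}$ times a polynomial. This proves sufficiency.

For necessity, suppose $w$ has no polylogarithmic bound. Given a tree decomposition of the skeleton, add to each bag the parents of its observed members. This gives a decomposition of the moral graph whose bags are at most $f+1$ times as large. So the treewidth of the skeletons has no polylogarithmic bound either. By [7], for every constant $a$, infinitely many $G\in\mathcal C$ have a grid minor of side at least $(\log|G|)^a$.

Suppose the sampler exists. On plain networks, whose tables have constant size, it runs in time $2^{O((\log|G|)^c)}$ for some $c\ge1$. Put

$$n=\lceil(\log|G|)^{2c/\eta}\rceil .$$

Apply Theorem 2, with $\delta=1/2$, to the function of Assumption A on $n$ bits. The required side is $L=n^{O(1)}$. This is at most $(\log|G|)^a$ for a suitable constant $a$, so the simulation exists on infinitely many $G\in\mathcal C$.

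By Proposition 1, we obtain a sampler of preimages with typical error at most $1/2$. Stop LiftEvidence after ten trials, and fix the network and the best random choices. The resulting circuit inverts the function with probability at least $1/2-2^{-10}$. Its size is

$$2^{O((\log|G|)^c)}=2^{O(n^{\eta/2})}.$$

This happens for infinitely many $n$, contradicting Assumption A. □

Chandrasekaran, Srebro and Harsha [6] used grid minors to show that treewidth is necessary for worst-case inference. Theorem 4 reaches a conclusion of that kind when the evidence is typical and a constant error is allowed.

## VII. CONCLUSION

Every model generated by small formulas can be compiled into a planar two-layer network of bounded degree. The compilation preserves posteriors exactly and at most doubles the typical error. A method that exploits only small families, few children, planarity or small lazy messages would therefore solve all of those dense models as well. Under Assumption A, for two-layer structures with bounded families and large constant domains, junction trees already cover every class that is tractable in quasi-polynomial time on typical evidence.

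The result has three limits. It does not cover source networks of arbitrary depth, which need not have small formulas. The observations in the target are deterministic, and we have not shown that the simulation tolerates a constant rate of noise. Finally, the constants and the polynomial overhead are large, so the compilation serves as a proof of universality and is not a practical inference method.

## REFERENCES

[1] S. Agrawal, Y. Ishai, E. Kushilevitz, V. Narayanan, M. Prabhakaran, V. Prabhakaran, and A. Rosen. Cryptography from one-way communication: On completeness of finite channels. In *Proc. ASIACRYPT*, 2020.

[2] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Computing*, 36(4):845–888, 2006.

[3] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography with constant input locality. *J. Cryptology*, 22(4):429–469, 2009.

[4] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography by cellular automata or how fast can complexity emerge in nature? In *Proc. Innovations in Computer Science*, 2010.

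[5] D. Beaver, S. Micali, and P. Rogaway. The round complexity of secure protocols. In *Proc. 22nd ACM Symp. on Theory of Computing*, 1990.

[6] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Proc. 24th Conf. on Uncertainty in Artificial Intelligence*, 2008.

[7] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 63(5), article 40, 2016.

[8] G.F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393–405, 1990.

[9] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60:141–153, 1993.

[10] O. Goldreich. Candidate one-way functions based on expander graphs. Electronic Colloquium on Computational Complexity, TR00-090, 2000.

[11] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *Proc. 30th IEEE Symp. on Foundations of Computer Science*, 1989.

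[12] L.A. Levin. Average case complete problems. *SIAM J. Computing*, 15(1):285–286, 1986.

[13] A.L. Madsen and F.V. Jensen. Lazy propagation in junction trees. In *Proc. 14th Conf. on Uncertainty in Artificial Intelligence*, 1998.

[14] N. Robertson and P.D. Seymour. Graph minors. XIII. The disjoint paths problem. *J. Combinatorial Theory, Series B*, 63(1):65–110, 1995.

[15] J. Tan. Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266.

[16] Y. Xiang, F.V. Jensen, and X. Chen. Inference in multiply sectioned Bayesian networks: Methods and performance comparison. *IEEE Trans. Systems, Man, and Cybernetics, Part B*, 36(3):546–558, 2006.

[17] Y. Xiang, D. Poole, and M.P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2):171–220, 1993.

[18] A.C. Yao. Theory and applications of trapdoor functions. In *Proc. 23rd IEEE Symp. on Foundations of Computer Science*, 1982.

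[19] A.C. Yao. How to generate and exchange secrets. In *Proc. 27th IEEE Symp. on Foundations of Computer Science*, 1986.
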